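# Generic non-existence for optimization problems in some non-separable Banach spaces

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** We study two optimization problems which depend on a parameter. The first is the best approximation problem $[f,p]$,

$$\text{minimize } \|f(x)-p\|,\qquad x\in X, \tag{0.1}$$

where $f$ maps a metric space $X$ continuously into a bounded closed convex body $C$ of a Banach space $E$. Its parameter is the point $p\notin C$. The second is

$$\text{minimize } f(x)-g(x),\qquad x\in E, \tag{0.2}$$

where $f$ is a convex coercive functional. Its parameter is $g\in E^*$.

De Blasi and Myjak [2] proved that (0.1) with $p$ fixed and $X$ complete, and (0.2) with $g=0$, are well posed for most $f$ in the sense of Baire category. They also let the parameter vary: if $p$ ranges over a *separable* closed set, then for most $f$ the problem $[f,p]$ is well posed for most $p$ ([2], Theorem 2.3). Related theorems for typical sets are due to Reich and Zaslavski [13], [14]. Separability enters [2] only through the Kuratowski–Ulam theorem, so it might appear to be a technical restriction. We show that without it even existence can fail for the typical $f$.

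Our first result needs no additional axiom. Suppose that $E$ contains an uncountable biorthogonal system, as every non-separable Hilbert space does. Then there are equivalent norms, arbitrarily close to the given one, for which *most bounded closed sets admit a non-empty open set of points without a nearest point*. The same is true of most mappings $f$ in (0.1), provided that no non-empty open subset of $X$ is separable (Theorem 2.1).

The main results use Ostaszewski's principle $\clubsuit$, which follows from Jensen's $\diamondsuit$ and is thus consistent with ZFC. Under $\clubsuit$ we construct an Asplund subspace $F$ of $\ell_\infty$, with dual $\ell_1(\omega_1)$, which has the following rigidity property (Theorem 3.1).

*The conjugate $f^*(g)$ of any functional bounded below on $F$ depends only on a fixed countable set of coordinates of $g$, and on the total positive and the total negative mass of the other coordinates.*

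We draw three conclusions about this space.

1. For each $g\in F^*$, problem (0.2) is well posed for most convex $f$ of superlinear growth. Yet for most such $f$ it has *no solution* for most $g$ (Theorem 4.1 and Remark 4.1).
2. For every equivalent norm, every non-separable bounded closed convex set admits a non-empty open set of points at which best approximation is ill posed (Theorem 4.2).
3. Each closed subspace $Y$ is separable or has $F/Y$ separable. No non-separable quotient of a subspace of $F$ has an equivalent Gâteaux smooth norm (Theorems 5.1 and 5.2).

Orihuela, Smith and Troyanski ([11], after Example 4.13) asked whether an Asplund space that injects into some $c_0(\Gamma)$ can fail to have a Gâteaux smooth norm. The third statement answers this affirmatively under $\clubsuit$. Haydon's Asplund space without a Gâteaux smooth norm [6] has no such injection. Kunen's space has no Fréchet smooth norm [7], but it has a Gâteaux smooth one [11].

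Non-existence for *particular* data is classical. By the theorems of Lau [10] and Konyagin [9], every closed set contains nearest points to most points if and only if the space is reflexive and the norm has the sequential Kadec property (see [1]). The flat face used in Section 2 is borrowed from the counterexamples of that theory. For (0.2), Stegall's principle [15] gives generic existence in spaces with the Radon–Nikodým property. In spaces of Kunen's type the denting points of a ball form a separable set (cf. [7]). This obstructs well-posedness of (0.2), but does not by itself rule out existence. Our compact space is a variant of those of Ostaszewski [12] and of [5], Theorem 4.36.

Section 1 contains the notation and the construction of $F$. Section 2, which does not use $\clubsuit$, treats best approximation. Arbitrary functionals on $F$ are studied in Section 3, convex problems in Section 4, and subspaces and smoothness in Section 5.

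**1. Notations and lemmas.** All Banach spaces are real. A property holds for *most* points of a complete metric space if it fails only on a set of first category. We write:

| | |
|---|---|
| $B(x,r)$ | the closed ball with centre $x$ and radius $r$, |
| $\mathscr M(X,C)$ | the continuous mappings $X\to C$, with the supremum metric $d$, |
| $\mathscr B(E)$ | the non-empty bounded closed subsets of $E$, with the Hausdorff metric, |
| $\mathscr V(E)$ | the convex lower semicontinuous $f\colon E\to\mathbf R$ which are bounded below and tend to $+\infty$ at infinity, with the topology of uniform convergence on $E$. |

The last three spaces are completely metrizable, and every member of $\mathscr V(E)$ is continuous. A minimization problem is *well posed* if it has a solution to which all minimizing sequences converge.

The conjugate of $f\colon E\to(-\infty,+\infty]$ is $f^*(g)=\sup_x\,(g(x)-f(x))$. The *indicator* of a set equals $0$ on it and $+\infty$ elsewhere.

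The principle $\clubsuit$ asserts that each countable limit ordinal $\delta>0$ has a cofinal subset $S_\delta$ of order type $\omega$ such that every uncountable subset of $\omega_1$ contains some $S_\delta$. A *ladder at $\delta$* is a sequence of injective $n$-tuples of ordinals below $\delta$, with $n\geqslant1$ fixed, whose least entries tend to $\delta$.

LEMMA 1.1. *Assume $\clubsuit$. To each countable limit ordinal $\delta>0$ one can attach a ladder $\Lambda_\delta$ at $\delta$, made of $n(\delta)$-tuples, so that the following holds. For each $n$, every uncountable family of pairwise disjoint injective $n$-tuples from $\omega_1$ contains all the terms of some $\Lambda_\delta$.*

Proof. Fix a bijection $\pi$ of $\omega_1$ onto the set of non-empty injective finite tuples from $\omega_1$. If $\pi$ carries the increasing enumeration of $S_\delta$ to a ladder at $\delta$, let $\Lambda_\delta$ be that ladder. Otherwise take $S_\delta$ itself, with $n(\delta)=1$.

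Given a family as in the statement, choose recursively ordinals $\xi_\nu$, $\nu<\omega_1$, with $\pi(\xi_\nu)$ in the family. We require that $\xi_\nu$ and the entries of $\pi(\xi_\nu)$ exceed all the earlier $\xi_\mu$ and all the entries of the earlier $\pi(\xi_\mu)$. Some $S_\delta$ has the form $\{\xi_{\nu_0}<\xi_{\nu_1}<\dots\}$. For $j\geqslant 1$ the entries of $\pi(\xi_{\nu_j})$ lie between $\xi_{\nu_{j-1}}$ and $\xi_{\nu_{j+1}}$. Hence the tuples $\pi(\xi_{\nu_j})$ form a ladder at $\delta$, and this ladder is $\Lambda_\delta$. ∎

LEMMA 1.2. *Assume $\clubsuit$. There is a Hausdorff topology on $\omega_1$, with open initial segments and a base of countable compact open sets, which has the following property. Let $K=\omega_1\cup\{\infty\}$ be its one-point compactification, and put $K_\delta=[\delta,\omega_1)\cup\{\infty\}$. Then for each countable limit $\delta>0$ the closure of $\Lambda_\delta$ in $K^{n(\delta)}$ contains $K_\delta^{n(\delta)}$.*

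Proof. For $\omega\leqslant\gamma\leqslant\omega_1$ we make $[0,\gamma)$ into a Hausdorff space $L_\gamma$. Each point receives a countable base of compact open neighbourhoods, and $L_\beta$ is an open subspace of $L_\gamma$ for $\beta<\gamma$. We maintain the condition

$(*)_\gamma$ for every countable limit $\delta\in(0,\gamma]$, the closure of $\Lambda_\delta$ in $(L_\gamma\cup\{\infty\})^{n(\delta)}$ contains $([\delta,\gamma)\cup\{\infty\})^{n(\delta)}$.

Here the basic neighbourhoods of $\infty$ are the complements of the compact subsets of $L_\gamma$.

Let $L_\omega$ be discrete, and at larger limit stages take the union. For limit $\gamma$, every compact subset of $L_\gamma$ is bounded below $\gamma$. Thus $(*)_\gamma$ follows from the earlier stages when $\delta<\gamma$, and from the definition of a ladder when $\delta=\gamma$.

Suppose that $L_\gamma$ is given, with $\gamma<\omega_1$. A *task* consists of:

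- a limit ordinal $\delta\in(0,\gamma]$;
- disjoint, possibly empty, sets $I,J\subset\{1,\dots,n(\delta)\}$;
- for each $i\in I$, a basic neighbourhood $U_i$ of a point of $[\delta,\gamma)$.

List the countably many tasks so that each occurs infinitely often. We construct compact open sets $\emptyset=H_0\subset H_1\subset\dots$ with union $L_\gamma$, and compact open sets $V_r\subset H_{r+1}\setminus H_r$.

Consider the $r$-th task. By $(*)_\gamma$ some term $s$ of $\Lambda_\delta$ satisfies $s_i\in U_i$ for $i\in I$ and $s_i\notin H_r$ for $i\notin I$. As $s$ is injective, there is a compact open set $V_r$, disjoint from $H_r$, such that $s_i\in V_r$ exactly when $i\in J$. Let $H_{r+1}$ contain $H_r$, $V_r$, all entries of $s$, and the $r$-th point in a fixed enumeration of $L_\gamma$.

Give the new point $\gamma$ the basic neighbourhoods
$$W_r=\{\gamma\}\cup\bigcup_{l\geqslant r}V_l .$$
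They are compact, and $L_{\gamma+1}$ is Hausdorff because $W_r\cap H_r=\emptyset$. Every compact subset of $L_{\gamma+1}$ lies in some $W_0\cup H_r$.

To check $(*)_{\gamma+1}$, take $t\in([\delta,\gamma]\cup\{\infty\})^{n(\delta)}$. Put $I=\{i\mid t_i\in[\delta,\gamma)\}$ and $J=\{i\mid t_i=\gamma\}$. Any neighbourhood of $t$ contains a product whose factors are basic sets $U_i$ for $i\in I$, the set $W_r$ for $i\in J$, and the complement of $W_0\cup H_r$ for the remaining $i$. The corresponding task occurs at some step $l\geqslant r$. The term $s$ chosen at that step belongs to the product, since its entries with indices outside $I\cup J$ lie in $H_{l+1}\setminus(H_l\cup V_l)$, which misses $W_0\cup H_r$. ∎

LEMMA 1.3. *Let $K$ be the space of Lemma 1.2, and let $T\subset K^n$ be closed. There is $\beta<\omega_1$ such that either $K_\beta^n\subset T$, or $T$ contains no injective tuple with all entries in $[\beta,\omega_1)$.*

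Proof. If the second alternative fails for every $\beta$, then $T$ contains uncountably many pairwise disjoint injective tuples from $\omega_1$. Hence it contains some $\Lambda_\beta$, and Lemma 1.2 applies. ∎

With $K$ as above, we put
$$F=\{x\in C(K)\mid x(\infty)=0\},\qquad F_\delta=\{x\in F\mid x=0\text{ on }K_\delta\},$$
with the supremum norm. Each $F_\delta$ is separable. Compact subsets of $K\setminus\{\infty\}$ are countable, so every $x\in F$ belongs to some $F_\delta$. No $F_\delta$ equals $F$, and therefore $F$ has density $\omega_1$.

Since initial segments are open, $K$ is scattered. It follows that $F$ is an Asplund space and that $F^*=\ell_1(\omega_1)$ (see [3], Chapter VI). We denote evaluation at $k\in K$ by $e_k$, so that $e_\infty=0$, and write $g=\sum_{k<\omega_1}g(k)e_k$. The mapping $k\mapsto e_k$ is weak\* continuous on $K$.

By Lemma 1.2 with $\delta=\omega$, the set $[0,\omega)$ is dense in $K$. Hence $F$ is isometric to a subspace of $\ell_\infty$ and admits a bounded linear injection into $c_0$.

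**2. Best approximation problems without solution.** Nothing in this section depends on $\clubsuit$. Let $E$ be a Banach space containing an uncountable biorthogonal system. Choose $e\in E$ and $\varphi\in E^*$ with $\|e\|=\|\varphi\|=\varphi(e)=1$.

Some closed hyperplane of $E$ contains an uncountable biorthogonal system. All closed hyperplanes are isomorphic, so $\ker\varphi$ contains one too. Extend its functionals by the value $0$ at $e$, normalize its vectors, and pass to an uncountable subsystem on which the functionals have norm at most some $M\geqslant1$. After splitting this subsystem in two, we have a biorthogonal system consisting of
$$(e,\varphi),\qquad (a_i,\alpha_i),\qquad (b_i,\beta_i)\qquad(i<\omega_1).$$

For $0<\sigma\leqslant1/(2M)$ put $\psi_{ij}=(1-\sigma^2)\varphi+\sigma(\alpha_i+\beta_j)$, and define
$$|x|=\max\Big\{(1-\sigma)\|x\|,\ |\varphi(x)|,\ \sup_{i<j<\omega_1}|\psi_{ij}(x)|\Big\}. \tag{2.1}$$
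Then $\|\psi_{ij}\|\leqslant2$ and $(1-\sigma)\|x\|\leqslant|x|\leqslant(1+2M\sigma)\|x\|$. Below, best approximation refers to $|\cdot|$, while balls and metrics refer to $\|\cdot\|$.

Put $v_j=e+\sigma b_j$. At $v_j$, the functionals $\varphi$ and $\psi_{ij}$, $i<j$, equal $1$, and every other term of (2.1) is at most $1-\sigma^2$. Therefore
$$|Rv_j+y|=R+\max\Big\{\varphi(y),\ \sup_{i<j}\psi_{ij}(y)\Big\}\qquad\text{if } R\sigma^2\geqslant3\|y\|. \tag{2.2}$$

LEMMA 2.1. *Let $z\in E$, $\varepsilon>0$ and $\rho=\sigma\varepsilon/32$. Let $A=A_*\cup\bigcup_{i<\omega_1}A_i$ be bounded, and put $w_i=\sup_{A_i}\varphi$. Suppose that:*

(a) *$\varphi\leqslant\varphi(z)-\varepsilon/2$ on $A_*$;*

(b) *every point of $A_i$ is within $\rho$ of the segment $[z-\varepsilon e,\ z-\varepsilon a_i]$, and $w_i\geqslant\varphi(z)-\rho$;*

(c) *the numbers $w_i$ are distinct.*

*Then there is $j<\omega_1$ such that, for all large $R$, no point of $B(z+Rv_j-\frac{\varepsilon}{2}b_j,\ \rho)$ has a nearest point in $A$.*

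Proof. The real function $j\mapsto\sup_{i\geqslant j}w_i$ is non-increasing on $\omega_1$, so it is eventually equal to a constant $s$. By (c) we can fix $j$ such that
$$\sup_{i\geqslant j}w_i=s\qquad\text{and}\qquad w_i<s\quad\text{for all } i\geqslant j.$$

Let $p$ belong to the ball in the statement. For $a\in A$ put $y=p-a-Rv_j$. These vectors $y$ are bounded independently of $R$, so (2.2) applies when $R$ is large. If $a\in A_i$, then for some $\theta\in[0,1]$
$$y=(1-\theta)\varepsilon e+\theta\varepsilon a_i-\tfrac{\varepsilon}{2}b_j+y',\qquad\|y'\|\leqslant2\rho .$$

Suppose first that $i\geqslant j$. For every $l<j$ we have
$$\psi_{lj}(y)\leqslant(1-\theta)\varepsilon-16\rho+4\rho<\varphi(y).$$
Thus $|p-a|=\varphi(p)-\varphi(a)$. On $\bigcup_{i\geqslant j}A_i$ this quantity has infimum $\varphi(p)-s\leqslant R+2\rho$, and the infimum is not attained.

Suppose next that $i<j$. If $\theta\leqslant3/4$, then $\varphi(y)\geqslant\varepsilon/4-2\rho\geqslant4\rho$. If $\theta>3/4$, then $\psi_{ij}(y)\geqslant\sigma\varepsilon/4-4\rho=4\rho$. Finally, if $a\in A_*$, then $\varphi(y)\geqslant\varepsilon/2-\rho\geqslant4\rho$. In each of these cases $|p-a|\geqslant R+4\rho$, so $a$ is not a nearest point. ∎

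THEOREM 2.1. *Let $E$ contain an uncountable biorthogonal system, and give it the norm (2.1). Let $C\subset E$ be a bounded closed convex body and $X$ a non-empty metric space.*

(i) *For most $A\in\mathscr B(E)$ there is a non-empty open set of points which have no nearest point in $A$.*

(ii) *Suppose that no non-empty open subset of $X$ is separable. Then for most $f\in\mathscr M(X,C)$ there is a non-empty open set of points $p\notin C$ for which $[f,p]$ has no solution.*

(iii) *If $X$ is only assumed non-separable, the conclusion of* (ii) *holds for most $f$ in some non-empty open subset of $\mathscr M(X,C)$.*

Proof. By the Banach category theorem, a set is residual if it is residual in a neighbourhood of each point of a dense set. Since $\omega_1\leqslant2^{\aleph_0}$, we may fix sets $P_n\subset\omega_1$, $n\in\mathbf N$, which separate the points of $\omega_1$.

We start with (ii). The mappings $f$ such that $f(X)+B(0,4\varepsilon)\subset C$ for all small $\varepsilon$ are dense, as one sees by contracting towards an interior point of $C$. Fix such $f$ and $\varepsilon$, and put $\rho=\sigma\varepsilon/32$. Choose $x_0$ with $\varphi(f(x_0))\geqslant\sup\varphi\circ f-\rho$, and set $z=f(x_0)+\varepsilon e$.

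The open set $U=\{x\mid\|f(x)-f(x_0)\|<\rho/2\}$ is not separable. Hence there are $r>0$ and points $t_i$, $i<\omega_1$, at mutual distances at least $5r$, such that $X_i=B(t_i,r)\subset U$. Define
$$f_1(x)=f(x)+\varepsilon\sum_i\big(1-\operatorname{dist}(x,t_i)/r\big)^+(e-a_i).$$
Then $f_1$ is continuous and $d(f,f_1)\leqslant2\varepsilon$.

Let $\mathscr U$ be the set of continuous $h\colon X\to E$ with $d(h,f_1)<\rho/2$. It is contained in $\mathscr M(X,C)$. For $h\in\mathscr U$, the sets $A_i=h(X_i)$ and $A_*=h(X\setminus\bigcup_iX_i)$ satisfy (a) and (b) of Lemma 2.1.

It remains to obtain (c) for most $h\in\mathscr U$. Let $\mathscr U_n$ consist of those $h\in\mathscr U$ for which
$$\inf\{|w_i-w_l|\mid i\in P_n,\ l\notin P_n\}>0 .$$
Each $w_i$ is a $1$-Lipschitz function of $h$, so $\mathscr U_n$ is open.

To see that it is dense in $\mathscr U$, take $h\in\mathscr U$ and a small $\eta>0$. Choose $c_i\in[0,2\eta)$ so that $w_i+c_i$ is an even multiple of $\eta$ for $i\in P_n$, and an odd multiple otherwise. Let $\chi_i\colon X\to[0,1]$ be continuous, equal to $1$ on $X_i$ and to $0$ outside $B(t_i,2r)$. Then $h+\sum_ic_i\chi_ie$ belongs to $\mathscr U_n$ and is within $2\eta$ of $h$.

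Condition (c) holds on $\bigcap_n\mathscr U_n$. Lemma 2.1 now gives (ii), since the ball in that lemma misses $C$ for large $R$.

For (iii), apply the same argument to a constant $f$ with value in the interior of $C$. In that case $U=X$.

For (i), let $A\in\mathscr B(E)$ and $\varepsilon>0$ be given. Choose $a\in A$ with $\varphi(a)\geqslant\sup_A\varphi-\rho$, and put $z=a+\varepsilon e$. The points $z_i=z-\varepsilon a_i$ are at distance at least $60\rho$ from $A$ and from each other. Thus $A^1=A\cup\{z_i\mid i<\omega_1\}$ is closed, and it lies within $2\varepsilon$ of $A$.

For $A'$ at Hausdorff distance less than $\rho$ from $A^1$, put $A_i=A'\cap B(z_i,\rho)$, and let $A_*$ be the rest of $A'$. Conditions (a) and (b) hold, and each $w_i$ is $1$-Lipschitz in $A'$. Translating $A_i$ by $c_ie$, with $c_i$ as above, shows that (c) holds for most such $A'$. ∎

Remark 2.1. Under Martin's Maximum, every non-separable Banach space contains an uncountable biorthogonal system (Todorčević [16]). Under that axiom, therefore, $E$ is separable if and only if the conclusion of Theorem 2.3 of [2] holds with parameter set $\overline{E\setminus C}$ for all equivalent norms, all complete $X$ and all $C$. We do not know whether this equivalence is provable in ZFC.

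Remark 2.2. For separable $X$, a failure of uniqueness is easy to exhibit. Take $E=c_0(\omega_1)$ and any $f\in\mathscr M(X,C)$. Some coordinate vanishes on $f(X)$. If $p$ is near a large multiple of the corresponding unit vector, then every point of $X$ solves $[f,p]$.

**3. Minimization problems for non-convex functionals.** In the rest of the paper we assume $\clubsuit$, and $F$ is the space of Section 1. In this section $f\colon F\to(-\infty,+\infty]$ is any functional which is bounded below and not identically $+\infty$.

For $\delta<\omega_1$, a mapping $\tau\colon[\delta,\omega_1)\to K_\delta$ and $g\in F^*$, put
$$g^\tau=\sum_{k<\delta}g(k)e_k+\sum_{k\geqslant\delta}g(k)e_{\tau(k)} .$$
The operator $g\mapsto g^\tau$ is linear and has norm at most $1$.

DEFINITION 3.1. An ordinal $\delta<\omega_1$ is *admissible* for $f$ if $f^*(g^\tau)\leqslant f^*(g)$ for all $g\in F^*$ and all $\tau\colon[\delta,\omega_1)\to K_\delta$.

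If $\delta$ is admissible, then so is every larger countable ordinal, since $\tau$ can be extended by the identity.

THEOREM 3.1. *Assume $\clubsuit$. Every $f$ as above has an admissible ordinal $\delta$. For such $\delta$, the value $f^*(g)$ depends only on the restriction of $g$ to $[0,\delta)$ and on the two numbers*
$$m^+(g)=\sum_{k\geqslant\delta}g(k)^+,\qquad m^-(g)=\sum_{k\geqslant\delta}g(k)^- .$$

Proof. For the integers $R$ such that $f$ is finite somewhere on $B(0,R)$, put
$$h_R(g)=\sup_{\|x\|\leqslant R}\,(g(x)-f(x)).$$
These functions are real valued, Lipschitz and weak\* lower semicontinuous, and they increase to $f^*$.

Consider a quadruple $q=(R,g_0,c,r)$, where $g_0\in F^*$ has finite support and rational coordinates, $c=(c_1,\dots,c_n)$ is a rational vector, and $r$ is rational. The set
$$T_q=\Big\{t\in K^n\ \Big|\ h_R\Big(g_0+\sum_{i=1}^nc_ie_{t_i}\Big)\leqslant r\Big\}$$
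is closed. Let $\beta(q)$ be an ordinal given for $T_q$ by Lemma 1.3. Only countably many quadruples have $g_0$ supported below a given countable ordinal. Closing off in $\omega$ steps, we find $\delta<\omega_1$ such that $\beta(q)\leqslant\delta$ whenever $g_0$ is supported in $[0,\delta)$.

Fix $\tau$, and suppose first that $g$ has finite support and rational coordinates. If the support lies in $[0,\delta)$, then $g^\tau=g$. Otherwise write $g=g_0+\sum_{i=1}^nc_ie_{s_i}$, where $g_0$ is supported in $[0,\delta)$ and the $s_i\geqslant\delta$ are distinct. Let $r\geqslant h_R(g)$ be rational, and put $q=(R,g_0,c,r)$.

The injective tuple $s$ belongs to $T_q$, and its entries are at least $\beta(q)$. So the second alternative of Lemma 1.3 is excluded, and $T_q\supset K_\delta^n$. In particular $(\tau(s_1),\dots,\tau(s_n))\in T_q$, which means that $h_R(g^\tau)\leqslant r$. Hence $h_R(g^\tau)\leqslant h_R(g)$. By continuity this inequality holds for every $g\in F^*$. Letting $R\to\infty$, we see that $\delta$ is admissible.

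Now suppose that $g$ and $g'$ have the same restriction $g_0$ to $[0,\delta)$ and the same masses $m^\pm$. There are probability weights $(\lambda_k)$ and $(\mu_l)$ on $[\delta,\omega_1)$ with $g'(k)^+=m^+\lambda_k$ and $g'(l)^-=m^-\mu_l$. Then
$$g'=\sum_{k,l}\lambda_k\mu_l\,(g_0+m^+e_k-m^-e_l).$$
Each functional in parentheses has the form $g^\tau$. The sublevel sets of $f^*$ are closed and convex, so $f^*(g')\leqslant f^*(g)$. Equality follows by symmetry. ∎

LEMMA 3.1. *Let $\delta$ be admissible for $f$, and let $x$ minimize $f-g$. For $l\in[\delta,\omega_1)$ and $k\in K_\delta$ we have*
$$g(l)\,\big(x(k)-x(l)\big)\leqslant0 .$$
*If equality holds, then $x$ also minimizes $f-g'$, where $g'=g+g(l)(e_k-e_l)$.*

Proof. We have $g'=g^\tau$, where $\tau$ sends $l$ to $k$ and fixes the other points. Hence
$$g'(x)-f(x)\leqslant f^*(g')\leqslant f^*(g)=g(x)-f(x),$$
and both assertions follow. ∎

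Thus a minimizer attains its maximum over $K_\delta$ at each $l\geqslant\delta$ with $g(l)>0$, and its minimum over $K_\delta$ at each $l\geqslant\delta$ with $g(l)<0$.

THEOREM 3.2. *Assume $\clubsuit$, and let $\delta$ be admissible for $f$. There is a residual set $G\subset F^*$ such that, for each $g\in G$, we have $m^+(g)>0$ and every minimizer of $f-g$ lies in the separable subspace $F_\delta$.*

Proof. By Lemma 1.2 the point $k_*=\delta+\omega$ is not isolated in $K_\delta$. It has a countable base of neighbourhoods, so it is the limit of a sequence of distinct points $k_n\in[\delta,\omega_1)$.

Let $G$ be the set of those $g$ for which $g(k_n)>0$ for infinitely many $n$ and $g(k_n)<0$ for infinitely many $n$. It is a countable intersection of open dense subsets of $\ell_1(\omega_1)$.

Let $g\in G$, and let $x$ minimize $f-g$. By Lemma 3.1 and the continuity of $x$,
$$\max_{K_\delta}x=x(k_*)=\min_{K_\delta}x .$$
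Since $x(\infty)=0$, we obtain $x\in F_\delta$. ∎

Remark 3.1. Take for $f$ the indicator of the unit ball $B$ of an equivalent norm. If $g$ is close to $e_\delta$, then $\sup_Bg>\sup_{B\cap F_\delta}g$. Hence, for every equivalent norm on $F$, the norm attaining functionals are of first category in some ball of $F^*$.

For a space of density $\omega_1$ such behaviour requires an additional axiom. Indeed, under Martin's Maximum every such space has an equivalent norm with property $\alpha$, by [16] and the theorem of Godun and Troyanski [4]. For that norm most functionals strongly expose the unit ball (see [8]). We do not know whether ZFC alone yields a space of larger density with the properties of $F$ established in Section 4.

**4. Ill posed problems for convex functionals and convex sets.** For a typical convex functional, we now exclude the minimizers in $F_\delta$ as well.

For $m\in\mathbf N$, let $\mathscr N_m$ be the set of those $f\in\mathscr V(F)$ for which there is a point $x$ with the following two properties:
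$$f\leqslant\inf f+m\quad\text{on } B(x,1/m), \tag{4.1}$$
and, for uncountably many $k<\omega_1$,
$$f(x+y)+f(x-y)-2f(x)\geqslant|y(k)|/m\qquad\text{for all } y\in F. \tag{4.2}$$

LEMMA 4.1. *Each $\mathscr N_m$ is nowhere dense in $\mathscr V(F)$.*

Proof. Let $f\in\mathscr V(F)$ and $0<\eta\leqslant1/2$. Put $L=2m(m+2)$, $\varepsilon=\eta/L$ and $\rho=\varepsilon/(16m)$. Define
$$\psi(x)=\inf_{\|u\|\leqslant\varepsilon}f(x+u),\qquad f_1=\max\{f-\eta,\ \psi\}.$$
The functional $f_1$ is convex and satisfies $f-\eta\leqslant f_1\leqslant f$. It is therefore continuous and belongs to $\mathscr V(F)$. We show that no $f_2\in\mathscr V(F)$ with $\sup|f_2-f_1|\leqslant\rho$ belongs to $\mathscr N_m$.

Suppose that such an $f_2$ satisfies (4.1) and (4.2) at $x$. Since $|f_2-f|\leqslant1$, the oscillation of $f$ on $B(x,1/m)$ is at most $m+2$. By convexity, $f$ is $L$-Lipschitz on $B(x,1/(2m))$, which contains $B(x,2\varepsilon)$. It follows that $\psi\geqslant f-\eta$ on $B(x,\varepsilon)$, so that $f_1=\psi$ there.

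Choose $u$ with $\|u\|\leqslant\varepsilon$ and $f(x+u)\leqslant\psi(x)+\rho$. The function $u$ vanishes outside a countable set, so (4.2) holds for $f_2$ at some $k$ with $u(k)=0$. Let $U\subset\omega_1$ be a compact open neighbourhood of $k$ on which $|u|\leqslant\varepsilon/2$. Let $y\in F$ equal $\varepsilon/2$ on $U$ and $0$ elsewhere.

Then $\|u\mp y\|\leqslant\varepsilon$, whence $\psi(x\pm y)\leqslant f(x+u)\leqslant\psi(x)+\rho$. Therefore
$$f_2(x+y)+f_2(x-y)-2f_2(x)\leqslant6\rho<\frac{\varepsilon}{2m}=\frac{|y(k)|}{m},$$
contrary to (4.2). ∎

THEOREM 4.1. *Assume $\clubsuit$. For most $f\in\mathscr V(F)$, the set of those $g\in F^*$ for which $f-g$ attains its infimum is of first category.*

Proof. By Lemma 4.1 it is enough to consider $f\notin\bigcup_m\mathscr N_m$. Let $\delta$ be admissible for $f$, and let $G$ be given by Theorem 3.2.

Suppose that $g\in G$ and that $x$ minimizes $f-g$. Then $x$ vanishes on $K_\delta$, and $g(l)>0$ for some $l\geqslant\delta$. By Lemma 3.1, all the functionals
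$$g_k=g+g(l)(e_k-e_l),\qquad k\in K_\delta,$$
are subgradients of $f$ at $x$. Consequently, for $k\in[\delta,\omega_1)$ and $y\in F$,
$$f(x+y)+f(x-y)-2f(x)\geqslant|(g_k-g_\infty)(y)|=g(l)\,|y(k)| .$$
As $f$ is continuous at $x$, both (4.1) and (4.2) hold for large $m$. This contradicts the choice of $f$. Hence $f-g$ has no minimizer when $g\in G$. ∎

Remark 4.1. Let $\mathscr V_\infty$ be the set of those $f\in\mathscr V(F)$ for which $f(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. It is non-empty, open and closed. For each $g\in F^*$, the mapping $f\mapsto f-g$ is a homeomorphism of $\mathscr V_\infty$ onto itself. By Theorem 5.2 of [2], the minimization problem is well posed for most members of $\mathscr V(F)$. Thus the following statements hold simultaneously:

- for every $g\in F^*$, problem (0.2) is well posed for most $f\in\mathscr V_\infty$;
- for most $f\in\mathscr V_\infty$, problem (0.2) has no solution for most $g\in F^*$.

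In the second statement the infimum is always finite. The set of $g$ for which it is attained is even dense, by the Brøndsted–Rockafellar theorem.

We return to best approximation. In contrast with Section 2, the norm is now arbitrary and the set is convex.

THEOREM 4.2. *Assume $\clubsuit$. Let $|\cdot|$ be any equivalent norm on $F$, and let $A\subset F$ be any non-separable bounded closed convex set. Then there is a non-empty open set of points $p\notin A$ for which the minimization of $|p-a|$ over $a\in A$ is not well posed.*

Proof. Let $B$ be the unit ball of $|\cdot|$, and measure distances in this norm. Choose $\delta$ admissible for the indicators of both $A$ and $B$. Put $N(x)=\operatorname{dist}(x,F_\delta)$ and $\mu=\sup_AN$. Since $A$ is bounded and not separable, $0<\mu<\infty$.

The open set
$$W=\{p\mid N(p)>\mu,\ \operatorname{dist}(p,A)<\mu\}$$
is disjoint from $A$. It is not empty: choose $t>0$ with $t\sup_{a\in A}|a|<\mu$, and then $a_0\in A$ with $(1+t)N(a_0)>\mu$. The point $(1+t)a_0$ belongs to $W$.

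Let $W_0$ be the set of those $p\in W$ which take values of both signs on $K_\delta$. It is open. It is also dense in $W$, because every $p$ vanishes at uncountably many points of $K_\delta$.

Let $p\in W_0$. If $p$ has no nearest point in $A$, there is nothing to prove. Otherwise let $a$ be a nearest point, and put $u=p-a$. Then
$$N(u)\geqslant N(p)-\mu>0,\qquad N(a)\geqslant N(p)-|u|>0,$$
so neither $a$ nor $u$ vanishes identically on $K_\delta$. Their sum takes both signs there. Hence $a(k_1)u(k_2)<0$ for some $k_1,k_2\in K_\delta$. Replacing $(A,p)$ by $(-A,-p)$ if necessary, we may assume that
$$a(k_1)\geqslant c,\qquad u(k_2)\leqslant-c,\qquad c>0 .$$

Fix $k\in[\delta,\omega_1)$ with $a(k)=u(k)=0$, and let $r>|u|$. The point $a\in A$ is interior to $p+rB$. By Fenchel's duality theorem, there are $g_1,g_2\in F^*$ with $g_1+g_2=e_k$ and
$$\sup_{A\cap(p+rB)}e_k=\sup_Ag_1+g_2(p)+\sup_{rB}g_2 .$$

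If $g_1(k)>0$, apply admissibility with the mapping $\tau$ that moves only $k$, sending it to $k_1$, and evaluate $g_1^\tau$ at $a$. If $g_1(k)\leqslant0$, evaluate $g_1$ itself at $a$. Treat $g_2$ in the same way, using $k_2$ and the point $-u\in rB$. We get
$$\sup_Ag_1\geqslant g_1(a)+c\,g_1(k)^+,\qquad\sup_{rB}g_2\geqslant-g_2(u)+c\,g_2(k)^+ .$$
Since $g_1(k)+g_2(k)=1$ and $p-u=a$, addition gives
$$\sup_{A\cap(p+rB)}e_k\geqslant a(k)+c=c .$$

Letting $r$ decrease to $|u|$, we find a minimizing sequence $(a_n)$ with $a_n(k)\geqslant c/2$. It does not converge to $a$, because $a(k)=0$. ∎

**5. Subspaces and smooth norms.** The same rigidity governs the linear structure of $F$.

THEOREM 5.1. *Assume $\clubsuit$. For every closed subspace $Y$ of $F$, either $Y$ or $F/Y$ is separable.*

Proof. Let $f$ be the indicator of $Y$, and let $\delta$ be admissible for $f$. If every $g\in Y^\perp$ is supported in $[0,\delta)$, then $(F/Y)^*$ is separable, and hence so is $F/Y$.

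Otherwise $g(l)\ne0$ for some $g\in Y^\perp$ and some $l\geqslant\delta$. For each $x\in Y$, both $x$ and $-x$ minimize $f-g$. By Lemma 3.1, $x$ is constant on $K_\delta$. Thus $Y\subset F_\delta$. ∎

THEOREM 5.2. *Assume $\clubsuit$. Let $Z\subset Y$ be closed subspaces of $F$ such that $Y/Z$ is not separable. Then $Y/Z$ has no equivalent Gâteaux smooth norm. In particular, $F$ is an Asplund space which injects into $c_0$ and has no equivalent Gâteaux smooth norm.*

Proof. Take any equivalent norm on $Y/Z$, and let $|\cdot|$ be the seminorm which it induces on $Y$. Put $f(x)=\frac12|x|^2$ for $x\in Y$, and $f=+\infty$ outside $Y$. If the norm were Gâteaux smooth, then the restriction of $f$ to $Y$ would have exactly one subgradient in $Y^*$ at each point.

Since $F/Z$ is not separable, Theorem 5.1 shows that $Z$ is separable. Hence we may choose $\delta$ admissible for $f$ with $Z\subset F_\delta$. As $Y$ is not separable, there are $y\in Y$ and $l\geqslant\delta$ with $y(l)\neq0$. Choose also $k\in[\delta,\omega_1)$ with $y(k)=0$.

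The functional $e_k+e_l$ vanishes on $Z$. Apply the Bishop–Phelps theorem in $Y/Z$, and extend the correction to $F$ by the Hahn–Banach theorem. This yields $g\in Z^\perp$ which satisfies $\|g-e_k-e_l\|<1$ and induces a norm attaining functional on $Y/Z$. Then $f-g$ has a minimizer $x\in Y$, namely a suitable multiple of a norming vector.

Both $g(k)$ and $g(l)$ are positive, so Lemma 3.1 gives $x(k)=x(l)$. By the same lemma, $g'=g+g(l)(e_k-e_l)$ is also a subgradient of $f$ at $x$. But
$$g'(y)-g(y)=-g(l)\,y(l)\ne0 .$$
Thus $g$ and $g'$ restrict to two different subgradients on $Y$, and the norm is not Gâteaux smooth. ∎
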